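# The Least Favorable Prior for Sparse Predictive Density Estimation and Its Periodic Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictive density estimation under Kullback–Leibler loss for a sparse Gaussian mean. Several priors are known to attain the minimax risk to first order, but first order calculations reveal only the first atom of the least favorable prior. We determine the location and mass of each of its atoms in the sparse limit. They are given by an explicit recursion that depends only on the ratio $r$ of future to past variance. For $r\ge 1/2$ the atoms form a lattice with geometric masses. For all but countably many $r<1/2$ they settle instead into periodic clusters of exactly $\lceil 1/(2r)\rceil$ atoms, so the problem has infinitely many phase transitions. The same geometry is forced in the $n$-dimensional problem: under polynomial sparsity, every prior within $n^{o(1)}$ of the minimax risk must reproduce these locations and frequencies.

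## 1. Introduction and Main Results

A predictive density turns past data into a probability forecast of a future observation (Aitchison, 1975). We observe $X\sim N_n(\theta,I)$ and forecast $Y\sim N_n(\theta,rI)$, where $r>0$ is known and $X,Y$ are independent given $\theta$. A predictive density estimate (*prde*) $\hat p(y|x)$ has Kullback–Leibler risk
$$\rho(\theta,\hat p)=\mathbb E_\theta\log\{p(Y|\theta)/\hat p(Y|X)\}.$$
For a prior $\pi$, the integrated risk $\int\rho(\theta,\hat p)\,\pi(d\theta)$ is minimized by the Bayes *prde* $\hat p_\pi$. Its minimum is the Bayes risk $B(\pi)$.

Let $\Theta_0[s_n]$ be the set of vectors with at most $s_n$ nonzero coordinates, and let $\eta_n=s_n/n\to0$. Mukherjee and Johnstone (2015), henceforth MJ15, showed that the minimax risk satisfies
$$R^*(\Theta_0[s_n])\sim(1+r)^{-1}s_n\log\eta_n^{-1}.$$
Grid, bi-grid and clustered priors have since been designed to attain this value. Here we ask which geometry the problem itself selects.

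*Main Results.* Let $\mathfrak m(\eta)$ be the class of univariate priors with mass at least $1-\eta$ at the origin. The Bayes risk has a unique maximizer in this class (Lemma 1), the *least favorable prior*
$$\pi_*=(1-\eta)\delta_0+\sum_{k\ge1}p_k(\delta_{\mu_k}+\delta_{-\mu_k}),\qquad 0<\mu_1<\mu_2<\cdots .\tag{1}$$
Its Bayes *prde* $\hat p_*$ is exactly minimax over $\mathfrak m(\eta)$. Put
$$v=r/(1+r),\qquad\lambda_e=(2\log\eta^{-1})^{1/2},\qquad\lambda_f=v^{1/2}\lambda_e .$$

We describe $\pi_*$ through a sequence of gaps $g_1,g_2,\ldots$. Write $t_k=\sum_{i\le k}g_i$ and $w_k=\sum_{i\le k}g_i^2$, with $t_0=w_0=0$. For $0\le j\le k$ let
$$Q(j,k)=(1+r)(w_k-w_j)-r(t_k-t_j)^2,\qquad P_{jk}(y)=Q(j,k)+y^2-2r(t_k-t_j)y .$$
For $k=0,1,\ldots$, define $g_{k+1}$ as the unique positive solution of
$$\max_{0\le j\le k}P_{jk}(g_{k+1})=1.\tag{2}$$
Since $P_{jk}(g_{k+1})=Q(j,k+1)$, each gap is as large as the constraints $Q\le1$ allow. Let $F$ be the even function with $F(t_k+y)=\max_{j\le k}P_{jk}(y)$ for $0\le y\le g_{k+1}$. Then $F\le 1$, with equality exactly at $\pm t_1,\pm t_2,\ldots$.

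**Theorem 1.** *Fix $r\in(0,\infty)$ and $k\ge1$. As $\eta\to0$,*
$$\mu_k=t_k\lambda_f+O(1),\qquad p_k=\eta^{w_k}e^{O(\lambda_f)},\qquad\sum_{i>k}p_i=o(p_k).$$
*Moreover, $2r\lambda_f^{-2}\rho(\lambda_fx,\hat p_*)\to F(x)$ locally uniformly in $x$.*

As $w_k\to\infty$, the theorem locates all but $O(\eta^N)$ of the mass of $\pi_*$, for any given $N$. The next result describes the pattern of the atoms. Put
$$\kappa=\lceil1/(2r)\rceil,\qquad D=\kappa-r\kappa(\kappa-1).$$

**Theorem 2.** *If $r\ge1/2$, then $g_k=1$ for all $k$. If $r<1/2$, the following hold.*

*(a) There is a $\kappa$-periodic sequence $(\gamma_k)$ with $g_k-\gamma_k\to0$. The sums $T=\sum_{i=1}^\kappa\gamma_i$ and $W=\sum_{i=1}^\kappa\gamma_i^2$ satisfy*
$$(1+r)W=1+rT^2,\qquad\max_i\gamma_i\le2rT\le(1+2r)\min_i\gamma_i .\tag{3}$$

*(b) Either $\gamma_k\equiv D^{-1/2}$, or $(\gamma_k)$ has least period $\kappa$ and rises once and falls once in each period.*

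*(c) The sequence $(\gamma_k)$ is constant if $1/(2r)$ is an integer. For other $r$ it can be constant only if $D$ is invertible in the ring $\mathbb Z[2r]$, and this holds for only countably many $r$.*

We call one period a *cluster*. In the limit, a cluster has $\kappa$ atoms and width $T\lambda_f$, and each cluster is lighter than the previous one by a factor $\eta^{W}$. The cluster size changes at each of $r=1/2,1/4,1/6,\ldots$.

*Background.* For point estimation, Mallows (1978) conjectured that the least favorable prior is a lattice with geometric masses. Bickel and Collins (1983) studied its discreteness. Johnstone (1994) verified the conjecture to the accuracy of an expansion of the minimax risk, and Koenker and Gu (2026) give recent computations.

For prediction, MJ15 combined thresholding with equiprobable atoms near $(1+2r)^{k-1}\lambda_f$ in $[\lambda_f,\lambda_e]$. They called this device risk diversification. Mukherjee and Johnstone (2017), henceforth MJ17, showed that a grid with spacing $\lambda_f$ and mass ratio $\eta^v$ is first order minimax exactly when $r\ge\tilde r_0=(\sqrt5-1)/4$. They also gave a bi-grid prior that is first order minimax and least favorable for every $r$. As in Theorem 1, its log mass ratios are proportional to squared gaps, though with a different constant.

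Our starting point is Gangopadhyay and Mukherjee (2019), henceforth GM19, who analyzed periodically repeated clusters. For $r\ge1/2$ their prior is the lattice with spacing $\lambda_f$ and mass ratio $\eta$. For $r<1/2$ it repeats a cluster of equiprobable atoms with period $\lambda_e$ and mass ratio $\eta$. Its Bayes *prde* is first order minimax, but for $r<1/2$ the prior is not asymptotically least favorable. The journal version (Gangopadhyay and Mukherjee, 2021) records that the exact least favorable prior is discrete.

Later work treats adaptive rates (Ročková, 2023) and the first order minimaxity of the horseshoe (Zhai and Ročková, 2026). To our knowledge, no atom of $\pi_*$ beyond the first had been located.

*Discussion.* Several features of these constructions turn out to be features of $\pi_*$. The calculations are in Section S1.3.

- For $r\ge1/2$, the lattice of GM19 has the correct locations and mass exponents. Their threshold $1/2$ is intrinsic, since $g_2=\min(1,2r)$.
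- For $\tilde r_0\le r<1/2$, the gaps are $1,2r,1,2r,\ldots$. This alternation fails exactly when $r$ drops below the threshold $\tilde r_0$ of MJ17.
- While $(1+2r)^{k-1}\le(2/r)^{1/2}$, we have $t_k=(1+2r)^{k-1}$ and $w_k=(1+rt_k^2)/(1+r)$. So the atoms of MJ15 are the true ones, but the true masses are far from equal.
- As $r\to0$, (3) gives $rT^2\to1$ and $W\to2$. The cluster width approaches the period $\lambda_e$ of GM19, while the mass exponent approaches $2$ instead of $1$.

The atoms beyond the first do not affect the first order Bayes risk. The following result shows that they are nevertheless required in the original $n$-dimensional problem. The priors in it need not be products.

**Theorem 3.** *Fix $r\in(0,\infty)$. Let $\eta_n\to0$ with $\eta_n=n^{-\alpha+o(1)}$ for some $\alpha\in[0,1)$, and evaluate $\lambda_f$ at $\eta_n$. Let $\Pi_n$ be any priors on $\Theta_0[s_n]$ with*
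$$\Delta_n:=R^*(\Theta_0[s_n])-B(\Pi_n)\le n^{o(1)} .$$

*(a) Let $E$ be a compact set containing none of $\pm t_1,\pm t_2,\ldots$. For large $n$, the $\Pi_n$-expected number of nonzero coordinates in $\lambda_fE$ is at most $\Delta_n+\log(n+1)$.*

*(b) Let $k\ge1$ satisfy $\alpha w_k<1$, and let $0<\delta<\min(1,2r)$ and $\varepsilon>0$. With $\Pi_n$-probability tending to one,*
$$n\eta_n^{w_k+\varepsilon}\le\#\{i:|\theta_i-t_k\lambda_f|\le\delta\lambda_f\}\le n\eta_n^{w_k-\varepsilon}.$$
*The same holds at $-t_k\lambda_f$.*

The range of $k$ is the natural one, since $n\eta_n^{w_k}\to0$ when $\alpha w_k>1$. In Theorems 1 and 3, the index $k$ is fixed while the sparsity increases. We make no claim about $k\to\infty$ at a fixed $\eta$.

## 2. Proof Layout

The proof of Theorem 1 uses the fact that the risk of $\hat p_*$ is maximal at every nonzero atom, however light. Suppose the mass near $s\lambda_f$ is about $\eta^{\omega(s)}$. The rescaled risk at $x\lambda_f$ then converges to
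$$(1+r)\Big[\min_s\{\omega(s)+(x-s)^2\}-\min_s\{\omega(s)+v(x-s)^2\}\Big].$$
This must be at most $1$, with equality at every $x\ne0$ where $\omega$ is finite. Lemma 3 shows that these conditions have exactly one solution, given by (2). Lemma 4 works on the unit scale and shows that each limiting location carries a single atom. Lemma 5 rules out distant mass.

For Theorem 2 we follow the indices at which $(g_k)$ crosses a level upward. At each such index, the binding constraint in (2) reaches back exactly to the previous upward crossing. Comparing different levels then fixes the number of gaps between crossings.

Theorem 3 rests on an exact formula for the Bayes risk lost by departing from $\pi_*$. The formula forces the marginal density of a nearly least favorable prior to match that of $\pi_*$, down to the level of the loss.

## 3. Numerical Illustration

Table 1 lists the first twelve gaps given by (2). The row $r=0.25$ is a transition point, where the gaps converge to $(2/3)^{1/2}$. The other rows show clusters of two, three and four atoms.

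**Table 1.** The gaps $g_1,\ldots,g_{12}$, to three decimals.

| $r$ | $\kappa$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 0.38 | 2 | 1 | .760 | 1 | .760 | 1 | .760 | 1 | .760 | 1 | .760 | 1 | .760 |
| 0.30 | 2 | 1 | .600 | .960 | .690 | .960 | .690 | .960 | .690 | .960 | .690 | .960 | .690 |
| 0.25 | 2 | 1 | .500 | .750 | .875 | .750 | .813 | .820 | .813 | .816 | .817 | .816 | .816 |
| 0.225 | 3 | 1 | .450 | .653 | .919 | .653 | .707 | .884 | .707 | .716 | .878 | .716 | .717 |
| 0.14 | 4 | 1 | .280 | .358 | .459 | .587 | .752 | .686 | .567 | .587 | .726 | .714 | .568 |

For example, take $r=0.38$ and $s_n=\lfloor n^{0.7}\rfloor$. By Theorem 3, a draw from a least favorable prior has roughly $n^{0.70}$, $n^{0.53}$, $n^{0.23}$ and $n^{0.05}$ coordinates near $\lambda_f$, $1.76\lambda_f$, $2.76\lambda_f$ and $3.52\lambda_f$, respectively.

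# Supplementary Materials

## S1. Background and Preliminaries

Write $\lambda=\lambda_f$ and $a=2r$. Let $Z$ be standard normal with distribution function $\Phi$, and let $\phi_u$ be the $N(0,u)$ density. Constants $c,C>0$ do not depend on $\eta$.

### S1.1. Risk identities

For a finite nonzero measure $\pi$ on $\mathbb R$, let $m_u=\pi*\phi_u$. The posterior mean at noise variance $u$ is $\hat\theta_u(x)=x+um_u'(x)/m_u(x)$. Put $\rho_\pi(\theta)=\rho(\theta,\hat p_\pi)$ and $\rho_U=\frac12\log v^{-1}$. George, Liang and Xu (2006) and Brown, George and Xu (2008, Theorem 1) give, respectively,
$$\rho_\pi(\theta)=\rho_U+\mathbb E\log m_1(\theta+Z)-\mathbb E\log m_v(\theta+\sqrt vZ),\tag{4}$$
$$\rho_\pi(\theta)=\frac12\int_v^1\mathbb E\{\hat\theta_u(\theta+\sqrt uZ)-\theta\}^2\,\frac{du}{u^2}.\tag{5}$$
By Brown's (1971) identity, the integrated quadratic risk of $\hat\theta_u$ is $u\,\pi(\mathbb R)-u^2\int(m_u')^2/m_u$. Hence
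$$\int(\rho_U-\rho_\pi)\,d\pi=\mathcal I(\pi):=\frac12\int_v^1\!\!\int\frac{(m_u')^2}{m_u}\,dx\,du>0.\tag{6}$$

### S1.2. The least favorable prior

The next lemma follows the classical approach of Bickel and Collins (1983). We include a proof because we need the precise optimality conditions.

**Lemma 1.** *For $\eta\in(0,1)$, $B$ has a unique maximizer $\pi_*$ on $\mathfrak m(\eta)$, and it has the form (1). Its risk function $\rho_*$ attains its supremum $\bar\rho<\infty$ at every nonzero atom. With $\beta=B(\pi_*)$, every $\sigma=(1-\eta)\delta_0+\nu_\sigma\in\mathfrak m(\eta)$ satisfies*
$$\beta-B(\sigma)=\int(\bar\rho-\rho_*)\,d\nu_\sigma+2\int_v^1\!\!\int\Big[\Big(\sqrt{m_u^\sigma/m_u^*}\Big)'\Big]^2m_u^*\,dx\,du,\tag{7}$$
*where $m_u^\sigma$ and $m_u^*$ are the marginals of $\sigma$ and $\pi_*$.*

*Proof.* The sub-probability measures with mass at least $1-\eta$ at $0$ form a vaguely compact set. Vague convergence implies pointwise convergence of $m_u$ and $m_u'$, so $\mathcal I$ is lower semicontinuous by Fatou's lemma. Let $\pi=(1-\eta)\delta_0+\nu$ minimize $\mathcal I$ on this set, and put $h=\rho_\pi-\rho_U$. Since $(1-\eta)\phi_u\le m_u\le\phi_u(0)$, formula (4) shows that $h$ is real analytic.

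Let $\sigma=(1-\eta)\delta_0+\eta\delta_\theta$ and $\pi_\epsilon=(1-\epsilon)\pi+\epsilon\sigma$, and put $h_\epsilon=\rho_{\pi_\epsilon}-\rho_U$. Minimality of $\pi$ and the Bayes property of $\hat p_\pi$ give
$$\int h\,d\pi\ge\int h_\epsilon\,d\pi_\epsilon\ge(1-\epsilon)\int h\,d\pi+\epsilon\int h_\epsilon\,d\sigma .$$
Thus $\int h_\epsilon\,d\sigma\le\int h\,d\pi$. Letting $\epsilon\to0$ by dominated convergence, we get $\eta\sup h\le\int h\,d\nu<\infty$.

We show that $\sup h>0$ by Blyth's (1951) argument. By (6), $h$ is negative on some interval. If $h\le0$ everywhere, its integral against the $N(0,\tau^2)$ prior is at most $-c/\tau$ for large $\tau$. But this integral is at least $-\mathcal I(N(0,\tau^2))\ge-1/(2\tau^2)$, a contradiction.

It follows that $\nu(\mathbb R)=\eta$ and that $h=\sup h$ on the support of $\nu$. By (6), $h(0)<0$, so $h$ is not constant. By analyticity, the support of $\nu$ is locally finite, and it excludes $0$. It is unbounded, since otherwise the posterior means would be bounded and (5) would make $h$ unbounded. Set $\pi_*=\pi$.

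The first term on the right of (7) equals $\beta-\int\rho_*\,d\sigma$. By (5) and orthogonality,
$$\int\rho_*\,d\sigma-B(\sigma)=\frac12\int_v^1\!\!\int(\hat\theta_u^\sigma-\hat\theta_u^*)^2m_u^\sigma\,dx\,\frac{du}{u^2},$$
which is the second term. It vanishes only if $\sigma=\pi_*$. This proves uniqueness, and symmetry follows. ∎

The proof shows that $(\pi_*,\hat p_*)$ is a saddle point, so $\beta$ is the minimax value over $\mathfrak m(\eta)$. Theorem 2 of MJ15 states that this value is asymptotic to $\eta\lambda^2/(2r)$. Since $\beta\ge\eta\bar\rho$,
$$\bar\rho\le(1+o(1))\,\lambda^2/(2r).\tag{8}$$

### S1.3. The recursion

We can write $Q(j,k)=\sum g_i^2-a\sum_{i<i'}g_ig_{i'}$, with indices in $(j,k]$. Adjoining a gap $y$ to either end of a block with sum $S$ therefore increases $Q$ by $y(y-aS)$.

If $Q(j,k)\le1$ for all $j\le k$, then $\max_jP_{jk}(y)$ is convex, is less than $1$ for small $y>0$, and tends to infinity. So (2) is well defined, and
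$$\max_jP_{jk}(y)<1\ \text{ for }0<y<g_{k+1},\qquad\max_jP_{jk}(y)>1\ \text{ for }y>g_{k+1}.\tag{9}$$
For $k\ge1$, let $J_k=\{j<k:Q(j,k)=1\}$ be the nonempty set of binding constraints. Put $g_0=0$.

**Lemma 2.** *Let $j\in J_k$.*

*(i) $a(t_{k-1}-t_j)\le g_k$ and $g_{k+1}\le a(t_k-t_j)$.*

*(ii) $g_j\le g_k$ and $g_{k+1}\le g_{j+1}$.*

*(iii) If $k'>k$ and $j'\in J_{k'}$, then $j\le j'$. If $j=j'$, then $g_{k+1}\le g_{k'}$.*

*(iv) $\min(a,1)\le g_k\le1$, and $k-j$ is bounded by a constant depending only on $r$.*

*Proof.* Part (i) restates $Q(j,k-1)\le Q(j,k)$ and $Q(j,k+1)\le Q(j,k)$.

For (ii) with $j\ge1$, we have
$$0\le Q(j,k)-Q(j-1,k-1)=(g_k-g_j)\{g_k+g_j-a(t_{k-1}-t_j)\},$$
and the last factor is positive by (i). Likewise $Q(j+1,k)\le Q(j,k)$ gives $g_{j+1}\ge a(t_k-t_{j+1})$. The second claim now follows from
$$0\le Q(j,k)-Q(j+1,k+1)=(g_{j+1}-g_{k+1})\{g_{j+1}+g_{k+1}-a(t_k-t_{j+1})\}.$$

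Part (iii) is the usual exchange argument for quadratic costs. If $j'<j$, then
$$0\ge Q(j',k)+Q(j,k')-Q(j,k)-Q(j',k')=a(t_j-t_{j'})(t_{k'}-t_k)>0,$$
which is impossible. If $j=j'$, then (i) gives $g_{k+1}\le a(t_k-t_j)\le a(t_{k'-1}-t_j)\le g_{k'}$.

For (iv), note that $g_1=1$ and $g_k^2=Q(k-1,k)\le1$. For $k\ge2$, either $j=0$ and $g_k\ge at_{k-1}\ge a$, or $j\ge1$ and $g_k\ge g_j$. Induction gives the lower bound, and (i) then bounds $k-j$. ∎

We can now verify the examples in the Discussion.

For the sequence $1,a,1,a,\ldots$ with $a<1$, all blocks of length two have $Q=1$. If $a(1+a)\ge1$, that is $r\ge\tilde r_0$, then extending a block of length at least two cannot increase $Q$. So this sequence solves (2). If $a(1+a)<1$, then (2) gives $g_3=a(1+a)<1$.

For $t_i=(1+a)^{i-1}$, we have $Q(0,k)=1$ and $Q(j,k)=at_j(t_k-t_j)\le at_k^2/4$ for $1\le j<k$. So this sequence solves (2) while $at_k^2\le4$.

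## S2. Proof of Theorem 1

### S2.1. Rate functions

Take any priors $\sigma_\eta\in\mathfrak m(\eta)$ along a sequence $\eta\to0$. Pass to a subsequence along which $\log\sigma_\eta(\lambda I)/\log\eta$ converges in $[0,\infty]$ for each bounded open interval $I$ with rational endpoints. Let $\omega(s)$ be the supremum of these limits over $I\ni s$. We call $\omega$ the *rate function*.

It is lower semicontinuous, with $\omega(0)=0$ and $\omega\ge1$ elsewhere. For open $O$ and compact $E$,
$$\limsup\frac{\log\sigma_\eta(\lambda O)}{\log\eta}\le\inf_O\omega,\qquad\liminf\frac{\log\sigma_\eta(\lambda E)}{\log\eta}\ge\min_E\omega\tag{10}$$
(Dembo and Zeitouni, 1998, Theorem 4.1.11). Define the continuous functions
$$A_u(x)=\min_s\{\omega(s)+(v/u)(x-s)^2\}.$$
We have $\phi_u(\lambda y)=\phi_u(0)\,\eta^{(v/u)y^2}$. Apply (10) on small intervals covering a large compact set, and use this Gaussian factor outside it. This is Laplace's method, and it gives
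$$m_{u_\eta}(\lambda x_\eta)=\eta^{A_u(x)+o(1)}\qquad\text{whenever }x_\eta\to x,\ u_\eta\to u\in[v,1].\tag{11}$$
The same bounds show that the posterior law of $\theta/\lambda$, given the observation $\lambda x_\eta$, concentrates on the minimizers in $A_u(x)$ and is uniformly integrable.

The function $u\log(m_u/\phi_u)(y)$ is convex, has derivative $\hat\theta_u(y)$, and lies between $\log(1-\eta)$ and $y^2/2$. Hence $|\hat\theta_u(y)|\le C(1+|y|)$ for $\eta\le 1/2$ and $u\in[v,1]$. The same bound holds for $(\log m_u)'$, so (4) gives
$$\rho_{\sigma_\eta}(\theta)=\log\{m_1(\theta)/m_v(\theta)\}+O(1+|\theta|).\tag{12}$$
Therefore, locally uniformly,
$$2r\lambda^{-2}\rho_{\sigma_\eta}(\lambda x)\to F_\omega(x):=(1+r)\{A_v(x)-A_1(x)\}.$$

Now take $\sigma_\eta=\pi_*$. Then $\omega$ is even, and (8) gives $F_\omega\le1$. Since $\omega\ge1$ away from $0$, we have $F_\omega(x)=x^2$ on $[-1,1]$. In particular $\bar\rho\sim\lambda^2/(2r)$. By Lemma 1, $F_\omega=1$ at every limit of rescaled nonzero atoms, and so at every $s\ne0$ with $\omega(s)<\infty$.

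### S2.2. The limiting problem has one solution

**Lemma 3.** *Let $\omega:\mathbb R\to[0,\infty]$ be even and lower semicontinuous, with $\omega(0)=0$. Suppose that $F_\omega\le1$, with equality at every $s\ne0$ where $\omega(s)<\infty$. Then $\omega(\pm t_k)=w_k$ for all $k$, and $\omega=\infty$ elsewhere. Moreover, $F_\omega=F$ and*
$$A_v(x)=w_k+(x-t_k)^2\quad\text{on }[t_k,t_{k+1}].\tag{13}$$

*Proof. Step 1: $A_v$ is strictly increasing on $[0,\infty)$.* Suppose $x$ is a local minimum of $A_u$. A minimizing parabola lies above $A_u$ and touches it at $x$, so its vertex is at $x$. Hence $A_u(x)=\omega(x)$.

Suppose now that $A_v$ has a local minimum at some $x>0$. Then $\omega(x)<\infty$, so $F_\omega$ attains its maximum $1$ at $x$. Thus $A_1=A_v-F_\omega/(1+r)$ also has a local minimum at $x$. This gives $A_1(x)=\omega(x)=A_v(x)$ and $F_\omega(x)=0$, a contradiction.

A continuous function on $[0,\infty)$ with no interior local minimum is either strictly increasing or eventually decreasing. In the second case $A_v\ge0$ has a finite limit at infinity. Since
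$$A_1(x)=\min_y\{A_v(y)+r(x-y)^2\},$$
$A_1$ has the same limit, and $F_\omega\to0$. Then $\omega=\infty$ outside a bounded set, which forces $A_v\to\infty$. So the first case holds.

*Step 2: for $x\ge0$ and $u\in\{v,1\}$, all minimizers in $A_u(x)$ lie in $[0,x]$.* Negative minimizers are excluded by symmetry. For $s>x$, Step 1 gives $\omega(s)\ge A_v(s)>A_v(x)\ge A_u(x)$.

*Step 3: induction.* Assume that on $[0,t_k]$ the function $\omega$ is finite exactly at $t_0,\ldots,t_k$, with values $w_0,\ldots,w_k$. This holds for $k=0$. For $x\ge t_k$, the smallest of the numbers $w_j+(x-t_j)^2$, $j\le k$, is the one with $j=k$. Put
$$F_k(x)=(1+r)\Big[w_k+(x-t_k)^2-\min_{j\le k}\{w_j+v(x-t_j)^2\}\Big]=\max_{j\le k}P_{jk}(x-t_k).$$
For $x\ge t_k$ we have two implications:

- If $A_1(x)$ has a minimizer among $t_0,\ldots,t_k$, then $F_\omega(x)\le F_k(x)$.
- If $A_v(x)$ has a minimizer among $t_0,\ldots,t_k$, then $F_\omega(x)\ge F_k(x)$.

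We also use that, by lower semicontinuity, minimizers at points tending to $x$ can accumulate only at minimizers at $x$.

We claim that $F_\omega<1$ just to the right of $t_k$. For $k=0$ this follows from $F_\omega(0)=0$. For $k\ge1$, the equality $F_\omega(t_k)=1$ gives $A_1(t_k)<A_v(t_k)\le\omega(t_k)$. By Step 2, the minimizers in $A_1(t_k)$ are among $t_0,\ldots,t_{k-1}$. These are isolated points of $\{\omega<\infty\}$, so the minimizers at nearby $x$ are among them too. Hence $F_\omega\le F_k<1$ just to the right of $t_k$, by (9).

It follows that $x^*=\inf\{x>t_k:\omega(x)<\infty\}$ exceeds $t_k$. By Step 2, on $[t_k,x^*)$ we have $F_\omega=F_k$ and $A_v=w_k+(x-t_k)^2$. By (9), the bound $F_\omega\le1$ forces $x^*\le t_{k+1}$. Continuity gives $F_\omega(x^*)=1$, which forces $x^*=t_{k+1}$.

Finally, $\omega(t_{k+1})\ge A_v(t_{k+1})=w_{k+1}$. If this inequality were strict, all minimizers in $A_v(t_{k+1})$ would be among the isolated points $t_0,\ldots,t_k$. The same would hold just to the right of $t_{k+1}$, where we would get $F_\omega\ge F_k>1$. So $\omega(t_{k+1})=w_{k+1}$, which completes the induction. ∎

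All subsequences give the same limit, so the conclusions hold for $\pi_*$ as $\eta\to0$. This proves the risk statement of Theorem 1. It also shows that the rescaled positive atoms accumulate only at $t_1,t_2,\ldots$, and that the atoms near $t_k\lambda$ have total mass $\eta^{w_k+o(1)}$.

### S2.3. One atom at each location

**Lemma 4.** *For each $k\ge1$ we have $\mu_k/\lambda\to t_k$. With $\mu_0=0$ and $p_0=1-\eta$,*
$$\log(p_{k-1}/p_k)=(\mu_k-\mu_{k-1})^2/(2v)+O(\lambda).\tag{14}$$

*Proof.* Let $\theta_\eta$ be any critical points of $\rho_*$ with $\theta_\eta/\lambda\to t_k$. Put $f_{u,\eta}(z)=\hat\theta_u(\theta_\eta+z)/\lambda$. These functions are nondecreasing and bounded in absolute value by $C(1+|z|)$. Differentiating (4) gives
$$G_\eta(z):=\frac r\lambda\rho_*'(\theta_\eta+z)=\frac{\theta_\eta+z}\lambda+r(f_{1,\eta}*\phi_1)(z)-(1+r)(f_{v,\eta}*\phi_v)(z).$$

The minimizers in $A_1(t_k)$ are the $t_j$ with $j\in J_k$. By Helly's theorem, along a subsequence $f_{1,\eta}$ converges to a nondecreasing function $f$ with values in $[t_{\min J_k},t_{\max J_k}]$.

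The minimizers in $A_v(t_k)$ are $t_{k-1}$ and $t_k$. At noise variance $v$, consider the posterior log odds of the atoms near $t_k\lambda$ against those near $t_{k-1}\lambda$. As a function of the observation, it has derivative at least $c\lambda$. Let $x_\eta$ be its zero, and pass to a subsequence with $x_\eta-\theta_\eta\to z_0\in[-\infty,\infty]$. Then $f_{v,\eta}(z)\to t_{k-1}+g_k1\{z>z_0\}$ for $z\ne z_0$.

By dominated convergence, $G_\eta\to G$ and $G_\eta'\to G'$ pointwise, where
$$G(z)=t_k+r(f*\phi_1)(z)-(1+r)\big\{t_{k-1}+g_k\Phi\big((z-z_0)/\sqrt v\big)\big\}.$$
With $\Phi$ replaced by $0$, this expression is at least $g_k-r(t_{k-1}-t_{\min J_k})$, which is at least $g_k/2$ by Lemma 2(i). With $\Phi$ replaced by $1$, it is at most $-rg_k$. Since $G(0)=0$, the point $z_0$ is finite and $G(-\infty)>0>G(\infty)$. Hence $G'$ is negative somewhere on each side of $0$. Now
$$\frac{G'(z)}{\phi_v(z-z_0)}=r\int\frac{\phi_1(z-y)}{\phi_v(z-z_0)}\,df(y)-(1+r)g_k$$
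is convex in $z$, because $v<1$. So $G'(0)<0$.

The argument applies to every subsequence. Thus $\rho_*''(\theta_\eta)<0$ for small $\eta$, and $x_\eta-\theta_\eta=O(1)$.

If two distinct atoms were both asymptotic to $t_k\lambda$, then $\rho_*$ would have a local minimum between them, which we have just excluded. So each location carries exactly one atom, and $\mu_k/\lambda\to t_k$. Now take $\theta_\eta=\mu_k$. The equation
$$p_k\phi_v(x_\eta-\mu_k)=p_{k-1}\phi_v(x_\eta-\mu_{k-1}),$$
with $x_\eta=\mu_k+O(1)$, gives (14). ∎

### S2.4. Tail bound

**Lemma 5.** *For small $\eta$ and all $K\ge1$, we have $\pi_*\{|\theta|>K\lambda\}\le\eta^{cK}$.*

*Proof.* Jensen's inequality gives $\mathbb E\log m_1(\theta+Z)\le\log m_2(\theta)$. Convexity of $\log(m_v/\phi_v)$ gives $\mathbb E\log m_v(\theta+\sqrt vZ)\ge\log m_v(\theta)-1/2$. By (4), every nonzero atom $\theta$ therefore satisfies $m_v(\theta)\le Ce^{-\bar\rho}m_2(\theta)$. With $M_i=\pi_*[i,i+1)$, this implies
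$$M_i\le Ce^{-\bar\rho}\sum_{d\in\mathbb Z}M_{i+d}\,e^{-d^2/8}\qquad(i\in\mathbb Z\setminus\{0\}).$$
Put $b=\lambda/\sqrt{8r}$ and $S_N=\sup_iM_ie^{b\min(|i|,N)}<\infty$. We have $\sum_de^{b|d|-d^2/8}\le Ce^{\lambda^2/(4r)}$, while $\bar\rho\sim\lambda^2/(2r)$. So for small $\eta$, uniformly in $N$, each term with $i\ne0$ in the supremum is at most $S_N/2$. Hence $S_N=M_0\le1$. Letting $N\to\infty$ gives $M_i\le e^{-b|i|}$, and summing proves the lemma. ∎

### S2.5. Completion of the proof

We know that $p_k=\eta^{w_k+o(1)}$ for each $k$. Lemma 5 with large $K$ gives $\sum_{i>k}p_i=o(p_k)$. In particular $p_1\sim\eta/2$.

Put $\tilde g_i=(\mu_i-\mu_{i-1})/\lambda$, so that $\tilde g_i\to g_i$. Let $\tilde Q$ be $Q$ computed from these gaps. By posterior concentration and (14),
$$\log m_v(\mu_k)=\log p_k+O(\lambda),\qquad\log m_1(\mu_k)=\max_{j\in J_k}\{\log p_j-(\mu_k-\mu_j)^2/2\}+O(1).$$
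Substituting in (12) and using (14) again,
$$2r\bar\rho/\lambda^2=\max_{j\in J_k}\tilde Q(j,k)+O(1/\lambda).\tag{15}$$

Since $p_1\sim\eta/2$, (14) gives $\tilde g_1=1+O(1/\lambda)$. By (15) with $k=1$, the left side of (15) is $1+O(1/\lambda)$.

Suppose that $\tilde g_i=g_i+O(1/\lambda)$ for $i<k$. Then (15) reads
$$\max_{j\in J_k}P_{j,k-1}(\tilde g_k)=1+O(1/\lambda).$$
Each of these polynomials equals $1$ at $g_k$, and its derivative there is at least $g_k$ by Lemma 2(i). Hence $\tilde g_k=g_k+O(1/\lambda)$. Summing the gaps, and summing (14), proves Theorem 1. ∎

## S3. Proof of Theorem 2

For $r\ge1/2$ the result is Lemma 2(iv). Let $r<1/2$, so that $g_1=1$ and $g_2=a$. Put $\underline g=\liminf g_k\ge a$ and $\overline g=\limsup g_k\le1$. In this section, (i)–(iv) refer to Lemma 2.

### S3.1. The oscillating case

Assume that $\underline g<\overline g$.

*Step 1: upward crossings.* For a level $z\in(\underline g,\overline g)$, let $0=U_0(z)<U_1(z)<\cdots$ list the indices $k$ with $g_k\le z<g_{k+1}$. By (ii), every element of $J_{U_i(z)}$ is an earlier index in this list. By (iii), the sets $J_{U_i(z)}$, $i\ge 1$, are disjoint. By induction,
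$$J_{U_i(z)}=\{U_{i-1}(z)\}\qquad(i\ge1).\tag{16}$$

Each $U_i(z)$ is nondecreasing in $z$. To see this, let $z<z'$, and suppose $i$ is the least index with $k:=U_i(z')<k':=U_i(z)$. By (iii), (16) and minimality, $U_{i-1}(z')=U_{i-1}(z)$. Then (iii) gives $z'<g_{k+1}\le g_{k'}\le z$, a contradiction.

By (iv) and (16), $U_i(z)\le Ci$. So $U_i(z)$ takes a constant value $L_i$ for $z$ near $\underline g$, and a constant value $H_i$ for $z$ near $\overline g$. For $i\ge0$,
$$J_{L_{i+1}}=\{L_i\},\qquad J_{H_{i+1}}=\{H_i\},\qquad g_{L_i}\le\underline g<g_{L_i+1},\qquad g_{H_i}<\overline g\le g_{H_i+1}.\tag{17}$$
Also $L_i\le H_i<L_{i+1}$. The strict inequality holds for $i=0$, and it propagates by (iii).

Let $c_k$ be $g_k$ truncated to $[\underline g,\overline g]$, so that $g_k-c_k\to0$. Each level is crossed upward exactly once in each interval $[L_i,H_i]$, and nowhere else. With (17), this has two consequences:

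- On the *rising stretch* $(L_i,H_i]$, which may be empty, $g_k=c_k$ is nondecreasing.
- On the *falling stretch* $(H_i,L_{i+1}]$, $c_k$ is nonincreasing and runs from $\overline g$ to $\underline g$.

*Step 2: the rising stretches eventually repeat exactly.* Let $j(k)=\max J_k$. As $k$ runs from $L_{i+1}$ to $H_{i+1}$, the index $j(k)$ increases from $L_i$ to $H_i$. Suppose that $j=j(k)<j'=j(k+1)$ in this range. By (ii) and monotonicity on the rising stretch,
$$g_{j'}\le g_{k+1}\le g_{j+1}\le g_{j'} .$$
So $g_{k+1}=g_{j'}$. As $Q$ is symmetric in the gaps of a block, $Q(j'-1,k)=Q(j',k+1)=1$. Hence $j'=j+1$.

Thus $j(k)$ advances in unit steps, and each step copies one gap. Every rising stretch therefore contains the values of the preceding one, with multiplicity. The stretches are sorted and have bounded length, so they are eventually identical.

*Step 3: the period is $\kappa$.* By Step 2, for large $i$,
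$$T_i:=t_{L_{i+1}}-t_{L_i}=t_{H_{i+1}}-t_{H_i}.$$
Apply (i) at $k=H_{i+1}$ and at $k=L_{i+1}$, using (17). This gives
$$\overline g\le aT_i\le(1+a)\underline g .\tag{18}$$
The block $(L_i,L_{i+1}]$ has bounded length $\ell_i$, and its truncated gaps include both $\underline g$ and $\overline g$. So $\ell_i\underline g<T_i<\ell_i\overline g$ for large $i$. With (18), this yields
$$1/a<\ell_i<1+1/a .$$
Therefore $1/a$ is not an integer, and $\ell_i=\kappa$ for all large $i$.

*Step 4: a falling stretch has at most one gap in $(\underline g,\overline g)$.* This holds for the first stretch, since $c_1=\overline g$ and $c_2=\underline g$. Suppose that $(H_i,L_{i+1}]$, with $i\ge1$, has two such gaps. By monotonicity we may take them to be $g_k$ and $g_{k+1}$.

Let $j\in J_k$. By (iii), $H_{i-1}\le j\le L_i$. Equality on the left would give $\overline g\le g_{H_i+1}\le g_k$. Equality on the right would give $g_{k+1}\le g_{L_{i+1}}\le\underline g$. So $j$ and $j+1$ lie in the preceding falling stretch. By (ii),
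$$\underline g<c_{k+1}\le c_{j+1}\le c_j\le c_k<\overline g .$$
The preceding stretch thus also has two such gaps, and induction gives a contradiction.

*Step 5: convergence.* Consider the vectors $(g_k)_{L_i<k\le L_{i+1}}\in\mathbb R^\kappa$ for large $i$. By Steps 2 and 4, each limit point consists of the fixed rising stretch followed by a vector
$$(\overline g,\ldots,\overline g,y,\underline g,\ldots,\underline g),\qquad y\in[\underline g,\overline g].$$
Any two limit points $x,x'$ are therefore ordered coordinatewise, say $x\le x'$. Let $T,T'$ be their sums. Since $Q(L_i,L_{i+1})=1$ for every $i$,
$$0=\sum_{l=1}^\kappa(x_l'-x_l)\{(1+r)(x_l+x_l')-r(T+T')\}.$$
By (18), each expression in braces is at least $(2+a)\underline g-(1+a)\underline g>0$. Hence $x=x'$.

So $g_k-\gamma_k\to0$ for a nonconstant $\kappa$-periodic sequence $(\gamma_k)$, and (3) follows from (17) and (18). The sequence rises once and falls once in $\kappa$ steps, so its least period is $\kappa$.

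### S3.2. The convergent case

Now suppose that $g_k\to g$. By Step 3, this must happen when $1/a$ is an integer. For fixed $\ell$,
$$Q(k-\ell,k)\to g^2\{\ell-r\ell(\ell-1)\}.$$
The expression in braces increases by $1-a\ell$ from $\ell$ to $\ell+1$, so its maximum is $D$, attained at $\ell=\kappa$. By (2) and (iv), $g^2D=1$. The relations (3) hold because $1\le a\kappa\le1+a$. This completes (a) and (b).

Suppose in addition that $1/a$ is not an integer. Then the maximizer $\ell=\kappa$ is unique, so $J_k=\{k-\kappa\}$ for large $k$. Applying (ii) at $k-1$ and at $k$ gives $g_k=g_{k-\kappa}$. Hence $g_k=D^{-1/2}$ exactly for large $k$.

Each $g_{k+1}$ is a root of a monic polynomial $P_{jk}-1$ with coefficients in $\mathbb Z[a,g_1,\ldots,g_k]$. By induction, all the gaps are integral over $\mathbb Z[a]$, and so is $D^{-1}$. Multiply a monic equation of degree $d$ for $D^{-1}$ by $D^{d-1}$. Since $D=\kappa-a\binom\kappa2\in\mathbb Z[a]$, this shows that $D^{-1}\in\mathbb Z[a]$.

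Thus $\{\kappa-a\binom\kappa2\}\,q(a)=1$ for some integer polynomial $q$. As $\kappa\ge2$, this is a nontrivial polynomial equation, so $a$ is algebraic. This proves (c). ∎

The exception in (c) cannot be dropped. If $a\approx0.538$ solves $a^2(1+a)^2(2-a)=1$, then substitution in (2) gives $g_k=a(1+a)$ for all $k\ge3$.

## S4. Proof of Theorem 3

Write $\eta=\eta_n$ and $R^*=R^*(\Theta_0[s_n])$.

*Step 1: reduction to one coordinate.* Let $\Pi^\circ$ be $\pi_*^{\otimes n}$ conditioned on having exactly $s_n$ nonzero coordinates. This event has probability at least $1/(n+1)$, since $s_n$ is the binomial mode. By Lemma 1, the product rule $\hat p_*^{\otimes n}$ has risk exactly $n\beta$ on the support of $\Pi^\circ$.

The difference $n\beta-B(\Pi^\circ)$ is therefore the conditional Kullback–Leibler divergence between the laws of $Y$ given $X$ under $\Pi^\circ$ and under $\pi_*^{\otimes n}$. By the chain rule and data processing, it is at most $\mathrm{KL}(\Pi^\circ\|\pi_*^{\otimes n})\le\log(n+1)$. Hence
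$$R^*\ge n\beta-\log(n+1).$$

Let $\sigma_n\in\mathfrak m(\eta)$ be the average of the $n$ marginals of $\Pi_n$. Using the product rule built from $\hat p_{\sigma_n}$ gives the standard bound $B(\Pi_n)\le nB(\sigma_n)$. Therefore
$$\beta-B(\sigma_n)\le\epsilon_n:=\{\Delta_n+\log(n+1)\}/n=n^{-1+o(1)} .$$
So each of the two terms on the right of (7) is at most $\epsilon_n$.

*Step 2: proof of (a).* By Theorem 1, $\bar\rho-\rho_*\ge1$ on $\lambda E$ for large $n$. The first term in (7) then gives $\sigma_n(\lambda E\setminus\{0\})\le\epsilon_n$. Multiplying by $n$ proves (a).

*Step 3: the expected count.* Choose $L>w_k$ with $\alpha L<1$, so that $\epsilon_n\le\eta^L$ for large $n$. Choose $y\in(0,g_{k+1})$ with $w_k+y^2<L$. By the second term in (7), there is $u=u_n\in[v,v+1/\lambda]$ such that $\psi=(m_u^{\sigma_n}/m_u^*)^{1/2}$ satisfies
$$\int(\psi')^2m_u^*\le\lambda\eta^L .$$
By (11) and (13), $m_u^*(x)\ge\eta^{w_k+y^2+o(1)}$ uniformly for $|x|\le\lambda(t_k+y)$. On this range, the Cauchy–Schwarz inequality gives
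$$|\psi(x)-\psi(0)|^2\le C\lambda^2\eta^{L-w_k-y^2+o(1)}\to0 .$$
Both marginals at $0$ lie between $(1-\eta)\phi_u(0)$ and $\phi_u(0)$, so $\psi(0)\to1$. Thus $m_u^{\sigma_n}/m_u^*\to1$ uniformly on the range.

Pass to any subsequence along which $\sigma_n$ has a rate function $\tilde\omega$. By (11) and (13),
$$\min_s\{\tilde\omega(s)+(x-s)^2\}=w_k+(x-t_k)^2\qquad(t_k<x<t_k+y).$$
At such an $x$, a minimizing parabola touches the right side from above, so it has the same slope. Its vertex is therefore $t_k$, and $\tilde\omega(t_k)=w_k$.

By Step 2 and Lemma 2(iv), $\tilde\omega\ge L$ at all other points of $[t_k-\delta,t_k+\delta]$. Let $N_n$ be the count in (b). From (10),
$$\mathbb E_{\Pi_n}N_n=n\,\sigma_n\big(\lambda[t_k-\delta,t_k+\delta]\big)=n\eta^{w_k+o(1)} .\tag{19}$$
The argument at $-t_k$ is the same.

*Step 4: concentration.* Let $\mathcal E_n$ be either of the events $\{N_n>n\eta^{w_k-\varepsilon}\}$ and $\{N_n<n\eta^{w_k+\varepsilon}\}$. Suppose that $\Pi_n(\mathcal E_n)\ge c>0$ along a subsequence.

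The Bayes risk is the conditional mutual information $I(\theta;Y|X)$. Revealing the indicator of $\mathcal E_n$ lowers it by at most $\log2$. Hence
$$B(\Pi_n)\le\log2+\Pi_n(\mathcal E_n)\,B\big(\Pi_n(\cdot\,|\mathcal E_n)\big)+\{1-\Pi_n(\mathcal E_n)\}R^* .$$
So the conditional priors have Bayes risk within $(\Delta_n+\log2)/c\le n^{o(1)}$ of $R^*$. They must then satisfy (19), which contradicts the definition of $\mathcal E_n$. This proves (b). ∎

## References

Aitchison, J. (1975). Goodness of prediction fit. *Biometrika* 62, 547–554.

Bickel, P. J. and Collins, J. R. (1983). Minimizing Fisher information over mixtures of distributions. *Sankhyā A* 45, 1–19.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

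Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* 36, 1156–1170.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Gangopadhyay, U. and Mukherjee, G. (2019). Sparse minimax optimality of Bayes predictive density estimates from clustered discrete priors. arXiv:1905.09451.

Gangopadhyay, U. and Mukherjee, G. (2021). On discrete priors and sparse minimax optimal predictive densities. *Electron. J. Statist.* 15, 1636–1660.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34, 78–91.

Johnstone, I. M. (1994). On minimax estimation of a sparse normal mean vector. *Ann. Statist.* 22, 271–289.

Koenker, R. and Gu, J. (2026). A note on robustifying empirical Bayes. arXiv:2603.00704.

Mallows, C. L. (1978). Problem 78-4: Minimizing an integral. *SIAM Review* 20, 183.

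Mukherjee, G. and Johnstone, I. M. (2015). Exact minimax estimation of the predictive density in sparse Gaussian models. *Ann. Statist.* 43, 937–961.

Mukherjee, G. and Johnstone, I. M. (2017). On minimax optimality of sparse Bayes predictive density estimates. arXiv:1707.04380. Published in *Ann. Statist.* 50 (2022), 81–106.

Ročková, V. (2023). Adaptive Bayesian predictive inference in high-dimensional regression. arXiv:2309.02369.

Zhai, P. S. and Ročková, V. (2026). Horseshoe predictive inference. arXiv:2604.16661.
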